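# Metastability and cutoff in the causal self-attention model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causally masked self-attention, a particle system on the unit sphere that models decoder Transformers, in long contexts. Karagodin, Polyanskiy and Rigollet proposed that its metastable clusters form around a few early tokens, the *Rényi centers*. They left open whether each center captures a positive fraction of the tokens in bounded time. We show that it does not, and we find the capture time when the tokens start in a cap smaller than a hemisphere, or in several small separated caps. By time $t$, a center has captured $e^{t+O(\sqrt t)}$ tokens. The later tokens gather at a different, deterministic point, which token $k$ leaves at time $\log k+O(\sqrt{\log k})$. In a single cap, this holds for all bounded query and key matrices. For scalar matrices we also identify the limit shape: a geodesic arc, traversed with a Gaussian profile. The proof combines the trapping argument of Geshkovski, Koubbi, Polyanskiy and Rigollet with an entropy bound that is uniform in depth and in context length.

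## 1 Introduction

The Transformers used to generate text are *causal*: a token attends only to itself and to its predecessors. Treating depth as a time variable, as in [GLPR25], Karagodin, Polyanskiy and Rigollet [KPR24] model the tokens as particles on $\mathbb S^{d-1}$ that obey

$$
\dot x_k=\mathsf P^\perp_{x_k}\sum_{j\le k}a_{kj}x_j,\qquad a_{kj}=\frac{e^{\langle Ax_k,x_j\rangle}}{\sum_{i\le k}e^{\langle Ax_k,x_i\rangle}}. \tag{CSA}
$$

Here $\mathsf P_x^\perp=I_d-xx^\top$, the value matrix is the identity, and $A=K^\top Q$ combines the key and query matrices. We allow $A=A(t)$ to depend continuously on time, with operator norm at most $\beta$. The system is triangular, so we can solve it for an infinite sequence of tokens. A context of length $n$ is a prefix of that sequence.

The first token never moves. For constant $A$ and almost every initial configuration, all the others converge to it [KPR24]. For $A=\beta I_d$ with $\beta$ large, however, simulations show several clusters that survive for a long time. The explanation proposed in [KPR24] rests on the *strong Rényi centers*: the tokens that start farther than a large multiple of $\beta^{-1/2}$ from all their predecessors. That paper proves that such centers are nearly stationary for a long time. It also proves, without a rate, that frozen centers attract the remaining tokens.

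These two facts do not say how many tokens reach a center during its lifetime. The concluding discussion of [KPR24] identifies this as the missing step in a theory of causal metastability. It asks for a proof that each center captures $\Omega(n)$ tokens in time $O(1)$ as $n\to\infty$, and notes that even the capture of an unbounded number was unproved.

For unmasked attention, Geshkovski, Koubbi, Polyanskiy and Rigollet [GKPR24] proved metastability by placing the tokens in separated spherical caps. Interactions between caps are exponentially weak, while the spread of the tokens inside a cap drives its contraction. We adapt their idea to the capture problem.

### 1.1 Main results

Write $\operatorname{dist}$ for the geodesic distance and $\mathscr S(w,r)$ for the closed cap of center $w$ and radius $r$. Let $\gamma_{z,c}:[0,1]\to\mathbb S^{d-1}$ be the shortest geodesic from $z$ to $c$, with constant speed. With $\Phi$ the standard normal distribution function, set

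$$
\Theta_t(k):=\Phi\Big(\frac{t-\log k}{\sqrt{2t}}\Big).
$$

**Definition 1.1 (Separated laws).** Let $\beta\ge4$ and $\Delta>4$. A finite mixture $\mu=\sum_qp_q\mu_q$ of probability measures is *$(\beta,\Delta)$-separated* if each $\mu_q$ is supported in a cap $\mathscr S(w_q,\beta^{-1/2})$ and $\operatorname{dist}(w_q,w_{q'})\ge\Delta\beta^{-1/2}$ for $q\ne q'$.

At any scale between $2\beta^{-1/2}$ and $(\Delta-2)\beta^{-1/2}$, the Rényi centers of a sample from $\mu$ are exactly the first tokens of the caps. Let $c_q$ be the initial position of the first token of cap $q$.

**Theorem 1.2.** *For all $\varepsilon,p\in(0,1)$ there exist $T_1$ and $\Delta_0$ such that the following holds for all $d\ge2$, $\beta\ge4$ and $\Delta\ge\Delta_0$. Let $A=\beta I_d$, and let the $x_k(0)$ be i.i.d. from a $(\beta,\Delta)$-separated law with all $p_q\ge p$. Set $T_2=e^{\Delta^2/6}$.*

*There are deterministic points $z_q\in\mathscr S(w_q,\beta^{-1/2})$ such that, with probability at least $1-\varepsilon$, for every $q$ and every token $k$ that starts in cap $q$:*

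1. *$x_k(t)\in\mathscr S(w_q,2\beta^{-1/2})$ for all $t\in[0,T_2]$;*
2. *for all $t\in[T_1,T_2]$,*
$$
\operatorname{dist}\Big(x_k(t),\ \gamma_{z_q,c_q}\big(\Theta_t(k)\big)\Big)\le\varepsilon\beta^{-1/2}.
$$

A late token thus visits two metastable states. It reaches $z_q$ in bounded time and waits there until time about $\log k$. It then moves to its Rényi center and stays until time $T_2$. The two states are distinct: if $\mu_q$ is uniform on its cap, then $z_q=w_q$ by symmetry, whereas $c_q$ is a random point of the cap.

Neither $T_1$ nor $T_2$ depends on the context length. If the caps are a fixed distance apart, then $T_2=e^{\Omega(\beta)}$, and the centers capture contexts of length doubly exponential in $\beta$.

In a single cap, we can fix $\beta$, take any matrices $A(t)$, and let $t\to\infty$. Define the Cesàro averaging operator and its semigroup by

$$
(\mathsf Mf)_k=\frac1k\sum_{j\le k}f_j,\qquad \pi_t=e^{t(\mathsf M-\mathrm{Id})}.
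$$

Lemma A.1 shows that $\pi_t(k,1)=\Theta_t(k)+o(1)$. Here and in the next theorem, $o(1)$ tends to zero as $t\to\infty$, uniformly in $k$.

**Theorem 1.3.** *Suppose that all tokens start in a cap $\mathscr S$ of radius $r<\pi/2$. There is a constant $C=C(\beta,r)$ with the following properties.*

1. *For all $k$ and $t$,*
$$\operatorname{dist}(x_k(t),x_1)^2\le C\big(1-\pi_t(k,1)\big).$$
2. *If the $x_k(0)$ are i.i.d., there is a deterministic $z\in\mathscr S$ such that, almost surely,*
$$\operatorname{dist}(x_k(t),z)^2\le C\,\pi_t(k,1)+o(1),$$
*and $x_k(t)$ is within $o(1)$ of the arc $\gamma_{z,x_1}$.*
3. *If moreover $A=\beta I_d$, then almost surely $x_k(t)=\gamma_{z,x_1}(\Theta_t(k))+o(1)$.*

**Remark 1.4 (Counting captured tokens).** Suppose the initial law has no atoms, so that $\ell:=\operatorname{dist}(z,x_1)>0$ almost surely. For $0<\delta<\ell$, let $N_\delta(t)$ count the tokens of the infinite sequence that lie within $\delta$ of $x_1$. Parts 1 and 2 give $\log N_\delta(t)=t+O(\sqrt t)$. For $A=\beta I_d$, part 3 gives

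$$
\log N_\delta(t)=t+\sqrt{2t}\,\big(\Phi^{-1}(\delta/\ell)+o(1)\big).
$$

Capturing a fixed positive fraction of $n$ tokens and capturing all of them therefore both take time $\log n+O(\sqrt{\log n})$. In the language of Markov chains, this is a *cutoff*.

**Remark 1.5 (Universality).** Softmax can change an attention weight by a factor $e^{\pm2\beta}$. Bounding the weights accordingly locates the capture time only up to factors exponential in $\beta$. Theorem 1.3 shows that the constant in front of $\log n$ is $1$, whatever the queries and keys.

### 1.2 Discussion and outline

**A direct estimate (§2).** As in [GKPR24], we follow an extremal token to show that the caps trap the dynamics. Inside a cap we replace the maximum by a soft maximum. The variance term in the contraction estimate then absorbs the entire difference between softmax and uniform attention.

**An entropic reinterpretation (§3).** The attention weights define a random walk that runs backward through the layers. Its relative entropy with respect to the Cesàro walk is bounded, however long it runs.

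**The mean-field regime (§4).** For bounded times, late tokens follow the mean-field equation of *unmasked* attention. Its limit point is $z$.

**Beyond the first plateau (§5).** The angle along the arc from $z$ to the center nearly solves the linear Cesàro equation. This gives the Gaussian profile.

**On the initial configuration (§6).** For uniformly distributed tokens, capture in bounded time fails in every dimension. When $d\ge2n$, the collapse time has order $\log n$. For uniform tokens in fixed dimension we prove only the lower bound.

### 1.3 Related work

**Metastability.** Definition 1.1 and the trapping argument of Lemma 2.3 are adapted from [GKPR24]. That paper also observes that the variance within a cap controls its contraction. It does not treat masks. Bruno, Pasqualotto and Agazzi [BPA25] study the formation of clusters from uniform data, also without a mask.

**Causal attention.** Convergence to the first token is proved in [KPR24, AST24], and other value matrices are studied in [NPD+26, Yi26]. Exponential rates for discrete masked models appear in [WAW+24, WWJJ25]. They are expressed through the smallest attention weight, which is at most $1/n$.

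Duerinckx, Geshkovski and Rossi [DGR26] prove a mean-field limit for causal attention and describe its correlations. Our mean-field estimates are routine results of the same kind. The transition in Theorems 1.2 and 1.3 lies beyond that approximation, since one token then displaces the whole bulk. Powers of the Cesàro matrix describe position bias at initialization in [Cho26], where attention is uniform. To our knowledge, the cutoff and its profile are new for attention that depends on the tokens.

**Methods.** The walk in §3 is a version of attention rollout [AZ20]. Martingales in a hemisphere are a classical tool for harmonic maps [Ken90]. The exponential change of variable in §2 is of Hopf–Cole type, as used for equations with quadratic growth [Kob00].

## 2 A direct estimate

### 2.1 Reduction to a ball

Let $\mathbb B$ be the closed unit ball of a Euclidean space.

**Definition 2.1 (Cap systems).** A *cap system* on $[0,T]$, with constant $\Lambda$ and leak $\eta$, is a sequence of $C^1$ curves $y_k:[0,T]\to\mathbb B$ such that

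$$
\dot y_k=V_t\Big[\frac1k\sum_{j\le k}\delta_{y_j}\Big](y_k)+e_k,\qquad 
V_t[\nu](y)=\frac{\int H_t(y,y')(y'-y)\,\nu(\mathrm dy')}{\int G_t(y,y')\,\nu(\mathrm dy')},
$$

with $|e_k(t)|\le\eta$. The kernels $G_t,H_t>0$ are deterministic, defined and continuous for all $t\ge0$, and equal to $1$ on the diagonal. Their logarithms are $\Lambda$-Lipschitz in each variable. We require $\eta T\le1$, and allow $T=\infty$ if $\eta=0$.

In §§2–5, constants $C$ depend only on $\Lambda$. In particular, they do not depend on the dimension.

On a cap $\mathscr S(w,r)$ with $r<\pi/2$, we use the central projection

$$
y=\frac1\rho\Big(\frac{x}{\langle x,w\rangle}-w\Big),\qquad \rho=\tan r.
$$

It maps the cap onto the unit ball of $w^\perp$ and maps geodesics to segments. It satisfies

$$
\rho\cos^2r\,|y-y'|\le\operatorname{dist}(x,x')\le\rho\,|y-y'|. \tag{2.1}
$$

**Lemma 2.2 (One cap).** *Tokens that all start in $\mathscr S(w,r)$ remain there. Their projections form a cap system with $\eta=0$ and*

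$$
G_t=e^{\langle A(t)x,\,x'-x\rangle},\qquad H_t=G_t\,\frac{\langle x',w\rangle}{\langle x,w\rangle}. \tag{2.2}
$$

*One can take $\Lambda=(3\beta+1)\rho$. If $A=\beta I_d$, one can take $\Lambda=2\beta\rho^2+\rho$.*

*Proof.* Put $u_k=\langle x_k,w\rangle$. Multiples of $x_k$ in the velocity do not affect $x_k/u_k$, so

$$
\dot y_k=\sum_{j\le k}a_{kj}\frac{u_j}{u_k}(y_j-y_k).
$$

This is the stated equation. Its coefficients are positive, so $\max_{k\le n}|y_k|$ does not increase.

The function $\log\langle x,w\rangle=-\frac12\log(1+\rho^2|y|^2)$ is $\rho$-Lipschitz in $y$. By (2.1), $\log G_t$ is $3\beta\rho$-Lipschitz in each variable. For $A=\beta I_d$ we have $\log G=-\frac\beta2|x-x'|^2$, which is $2\beta\rho^2$-Lipschitz. ∎

The *rank* of a token is its position among the tokens that start in its own cap.

**Lemma 2.3 (Several caps).** *Let $A=\beta I_d$, and let the tokens start in the caps of Definition 1.1. Suppose that the position $k$ and the rank $i$ of every token satisfy $k\le\kappa i$. Let $\Delta$ be large enough in terms of $\kappa$.*

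*Then, up to time $T_2=e^{\Delta^2/6}$, no token leaves its doubled cap $\mathscr S(w_q,2\beta^{-1/2})$. The tokens of each doubled cap, indexed by rank, form a cap system with kernels (2.2), $\Lambda=34$ and $\eta=\kappa e^{-\Delta^2/5}$.*

*Proof.* Here $r=2\beta^{-1/2}\le1$, so $\rho\le2r$ and $2\beta\rho^2+\rho\le34$. Fix $n$, and work up to the first time at which one of the first $n$ tokens reaches the boundary of its doubled cap.

**Step 1. Bounding the leak.** Consider a token $k$ of rank $i$, and use the weights $e^{\beta(\langle x_k,x_j\rangle-1)}$. Each token of its own cap has weight at least $e^{-8}$ and satisfies $|\mathsf P^\perp_{x_k}x_j|\le4\beta^{-1/2}$.

A token of another cap is at distance $u\beta^{-1/2}$ for some $u\ge\Delta-4$. Its weight is at most $e^{-2u^2/\pi^2}$, and $|\mathsf P^\perp_{x_k}x_j|\le u\beta^{-1/2}$. Deleting all such tokens from both sums in (CSA) therefore changes $\dot x_k$ by at most

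$$
\frac ki\,e^8\,\beta^{-1/2}\sup_{u\ge\Delta-4}(u+4)e^{-2u^2/\pi^2}.
$$

Since $2/\pi^2>1/5$, (2.1) gives $|e_i|\le\eta$ for large $\Delta$.

**Step 2. Trapping.** For a token that maximizes $|y_i|$ in its cap, the attention term has nonpositive inner product with $y_i$. Initially $|y_i|\le\tan(r/2)/\tan r\le\frac12$. Hence $\max_i|y_i(t)|\le\frac12+\eta t$, which is less than $1$ for $t\le T_2$ and large $\Delta$. The bound does not depend on $n$. ∎

### 2.2 Comparison with uniform attention

Write a cap system as

$$
\dot y_k=\frac1k\sum_{j\le k}b_{kj}(y_j-y_k)+e_k,\qquad b_{kj}=\frac{H_t(y_k,y_j)}{\frac1k\sum_{i\le k}G_t(y_k,y_i)}.
$$

We measure the spread of the prefix around $y_k$ by

$$
\sigma_k^2=\frac1k\sum_{j\le k}|y_j-y_k|^2,\qquad v_k=\frac1k\sum_{j\le k}b_{kj}|y_j-y_k|^2.
$$

The assumptions on the kernels give

$$
e^{-4\Lambda}\le b_{kj}\le e^{4\Lambda},\qquad |b_{kj}-1|\le C\big(|y_j-y_k|+\sigma_k\big).
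$$

Let $\varphi(b)=b\log b-b+1$, so that $0\le\varphi(b)\le(b-1)^2$. Since $v_k\ge e^{-4\Lambda}\sigma_k^2$, there is $L=L(\Lambda)\ge1$ such that

$$
\frac1k\sum_{j\le k}\varphi(b_{kj})+\sigma_k^2\le Lv_k. \tag{2.3}
$$

Attention can thus depart from uniformity only where the prefix is spread out.

**Proposition 2.4 (Comparison).** *For every $c\in\mathbb B$, every $k$ and all $0\le s\le t\le T$,*

$$
|y_k(t)-c|^2+\int_s^t\sum_j\pi_{t-\tau}(k,j)\,\sigma_j^2(\tau)\,\mathrm d\tau\le C\sum_j\pi_{t-s}(k,j)\,|y_j(s)-c|^2+C\eta t. \tag{2.4}
$$

*Proof.* Set $g_k=L|y_k-c|^2$. The identity

$$
2\langle y_k-c,y_j-y_k\rangle=|y_j-c|^2-|y_k-c|^2-|y_j-y_k|^2
$$

gives

$$
\dot g_k\le\frac1k\sum_{j\le k}b_{kj}(g_j-g_k)-Lv_k+4L\eta.
$$

We use Young's inequality

$$
bh\le e^h-1+\varphi(b)\qquad(b>0,\ h\in\mathbb R). \tag{2.5}
$$

Together with (2.3), it yields

$$
\dot g_k\le\frac1k\sum_{j\le k}\big(e^{g_j-g_k}-1\big)-\sigma_k^2+4L\eta.
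$$

The function $f_k=e^{g_k}$ takes values in $[1,e^{4L}]$. Multiplying by it, we obtain

$$
\dot f_k\le(\mathsf Mf-f)_k-\sigma_k^2+C\eta.
$$

The matrices $\pi_t$ are stochastic, so Duhamel's formula preserves this inequality. Apply it to $f-1$, and use $|y_k-c|^2\le f_k-1\le C|y_k-c|^2$. ∎

*Proof of Theorem 1.3, part 1.* By Lemma 2.2, we may apply (2.4) with $\eta=0$, $s=0$ and $c=y_1$. The term $j=1$ vanishes, and $|y_j-c|\le2$ for the others. Conclude with (2.1). ∎

**Remark 2.5 (Other masks).** This proof uses only that $\mathsf M$ is stochastic. If $a_{kj}\propto B_{kj}e^{\langle Ax_k,x_j\rangle}$ for a stochastic matrix $B$, then (2.4) holds with $B$ in place of $\mathsf M$, including in the definition of $\sigma_k$. For a causal sliding window of fixed width $W\ge2$, the associated walk has mean speed $(W-1)/2$. Hence $n$ tokens in a cap collapse by time $(2+o(1))n/(W-1)$.

## 3 An entropic reinterpretation

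### 3.1 The attention walk

Fix a cap system, a token $k$ and a time $t\le T$. The *attention walk* $(J_\tau)_{0\le\tau\le t}$ starts at $k$. At time $\tau$, it jumps from $i$ to $j<i$ at rate $b_{ij}(t-\tau)/i$. Replacing $b$ by $1$ gives the *Cesàro walk*, whose semigroup is $\pi$.

**Lemma 3.1 (Bounded entropy).** *For $0\le\tau\le t$,*

$$
\big|y_k(t)-\mathbb E\,y_{J_\tau}(t-\tau)\big|\le\eta t. \tag{3.1}
$$

*For an interval $\mathcal I\subset[0,t]$, let $h(\mathcal I)$ be the relative entropy of the law of $J$ on $\mathcal I$ with respect to the Cesàro walk having the same law at the left endpoint. For intervals with disjoint interiors, $\sum_ih(\mathcal I_i)\le9L$.*

*Proof.* The generator of the walk cancels the attention term in $\dot y$. By Dynkin's formula,

$$
Y_\tau=y_{J_\tau}(t-\tau)+\int_0^\tau e_{J_u}(t-u)\,\mathrm du
$$

is a martingale. This proves (3.1). Its quadratic variation satisfies

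$$
\mathbb E\int_0^tv_{J_\tau}(t-\tau)\,\mathrm d\tau=\mathbb E|Y_t-Y_0|^2\le(2+\eta t)^2\le9.
$$

The likelihood formula for jump processes on a finite set, followed by (2.3), gives

$$
h(\mathcal I)=\mathbb E\int_{\mathcal I}\frac1{J_\tau}\sum_{j<J_\tau}\varphi\big(b_{J_\tau j}(t-\tau)\big)\,\mathrm d\tau\le L\,\mathbb E\int_{\mathcal I}v_{J_\tau}(t-\tau)\,\mathrm d\tau.
$$

Sum over the intervals. ∎

### 3.2 Two consequences

The first consequence is that, among finitely many early tokens, only the first has a lasting influence.

**Lemma 3.2 (Attraction to a segment).** *Let $z\in\mathbb B$, and suppose that $|y_j(s)-z|\le\delta$ for all $j>m$, where $m\ge1$. For $s+m^2<t\le T$ and every $k$, the distance from $y_k(t)$ to the segment $[z,y_1(0)]$ is at most*

$$
\delta+2\eta t+\frac{C}{\log(\sqrt{t-s}/m)}.
$$

*Proof.* By Lemma A.1(b), the event $\{1<J_{t-s}\le m\}$ has probability at most $m/\sqrt{t-s}$ for the Cesàro walk. Any two probability measures satisfy

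$$
\mathbb Q(E)\log\frac1{\mathbb P(E)}\le \mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2.
$$

For the attention walk, the event therefore has probability at most $(9L+\log2)/\log(\sqrt{t-s}/m)$. Off this event, $y_{J_{t-s}}(s)$ is within $\delta$ of $z$ or within $\eta s$ of $y_1(0)$. Now use (3.1) and the convexity of the segment. ∎

The second is that tokens with comparable positions in the context become close.

**Lemma 3.3 (Regularity).** *There is a function $\omega(t)\to0$, depending only on $\Lambda$, such that $|y_j(t)-y_k(t)|\le\omega(t)+2\eta t$ whenever $k/t^2\le j\le k$. Consequently,*

$$
\frac1k\sum_{j\le k}|y_j(t)-y_k(t)|^3\le\big(\omega(t)+2\eta t\big)\,\sigma_k^2(t)+\frac8{t^2}. \tag{3.2}
$$

*Proof.* Fix an integer $N$ and set $R_i=(\log t)^{4^i}$ for $0\le i\le N$. For large $t$ we have $R_N\le t$. Let $J$ and $J'$ be independent attention walks started from $k$ and $j$.

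By Lemma 3.1, on some interval $[R_i,R_{i+1}]$ both walks have relative entropy at most $18L/N$. Put $R=R_{i+1}-R_i$. By Pinsker's inequality, the law of $J_{R_{i+1}}$ is within $3\sqrt{L/N}$ of $\operatorname{Law}(J_{R_i})\pi_R$ in total variation. The same holds for $J'$.

Since $\frac1l\sum_{a\le l}\log(l/a)\le1$ for every $l$, we have $\mathbb E\log(k/J_\tau)\le e^{4\Lambda}\tau$, and likewise for $J'$. Hence

$$
\mathbb E\big|\log(J_{R_i}/J'_{R_i})\big|\le2\log t+2e^{4\Lambda}R_i\le CR_i.
$$

Lemma A.1(c) now gives

$$
\big\|\operatorname{Law}(J_{R_{i+1}})-\operatorname{Law}(J'_{R_{i+1}})\big\|_{\rm TV}\le6\sqrt{\frac LN}+\frac{CR_i}{\sqrt R}\le6\sqrt{\frac LN}+\frac C{\log t}.
$$

By (3.1), $|y_j(t)-y_k(t)|$ is at most twice this quantity plus $2\eta t$. As $N$ was arbitrary, the first claim follows. For (3.2), note that the indices $j<k/t^2$ make up a fraction at most $t^{-2}$ of the prefix. ∎

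## 4 The mean-field regime

We now verify the hypothesis of Lemma 3.2 for random data.

**Lemma 4.1.** *Consider a cap system whose initial points are i.i.d. with law $\nu$. There is a point $z$ in the closed convex hull of $\operatorname{supp}\nu$, depending only on $\nu$ and the kernels, with the following property. For every $\delta>0$ there exist $s,m,\eta_0$, depending only on $\delta$ and $\Lambda$, such that if $T\ge s$ and $\eta\le\eta_0$, then*

$$
\mathbb P\Big(\sup_{k>m}|y_k(s)-z|\le\delta\Big)\ge1-\delta. \tag{4.1}
$$

*Proof.* **Step 1. The limit point.** The denominator of $V_t$ is at least $e^{-2\Lambda}$. With $W_1$ the Wasserstein distance, it follows that

$$
|V_t[\nu](y)-V_t[\nu'](y')|\le C\big(|y-y'|+W_1(\nu,\nu')\big). \tag{4.2}
$$

The field also points inward on $\partial\mathbb B$. By the usual fixed-point argument [Szn91], the equation

$$
\dot{\bar y}=V_t[\nu_t](\bar y),\qquad \nu_t=\operatorname{Law}(\bar y(t)),\qquad \nu_0=\nu,
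$$

has a unique global solution in $\mathbb B$.

For a unit vector $a$, let $h_a(t)$ be the maximum of $\langle\cdot,a\rangle$ on $\operatorname{supp}\nu_t$. At a maximizer $y$, all terms $\langle y'-y,a\rangle$ are nonpositive. The upper right derivative of $h_a$ therefore satisfies

$$
\dot h_a\le-e^{-4\Lambda}\Big(h_a-\int\langle y',a\rangle\,\nu_t(\mathrm dy')\Big)\le0.
$$

So the convex hulls of the supports are nested. Adding the inequalities for $a$ and $-a$ shows that their diameters are at most $2\exp(-e^{-4\Lambda}t)$. Let $z$ be their common point. Choose $s$ so that this diameter bound is at most $\delta/2$ at time $s$.

**Step 2. Coupling.** Let $\bar y_k$ follow the field $V_t[\nu_t]$ from $y_k(0)$. These curves are i.i.d. Set

$$
\xi_k(t)=\Big|V_t\Big[\frac1k\sum_{j\le k}\delta_{\bar y_j}\Big](\bar y_k)-V_t[\nu_t](\bar y_k)\Big|.
$$

Given $\bar y_k$, the empirical numerator and denominator are averages of bounded terms, all but one of which are i.i.d. Expanding fourth moments gives $\mathbb E\xi_k^4\le Ck^{-2}$. Hence $\Xi(t):=\sup_kk^{1/8}\xi_k(t)$ satisfies

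$$
\mathbb E\,\Xi(t)^4\le C\sum_kk^{-3/2}\le C.
$$

Let $D(t)=\max_{k\le n}|y_k(t)-\bar y_k(t)|/(k^{-1/8}+\eta)$. By (4.2) and $\frac1k\sum_{j\le k}j^{-1/8}\le\frac87k^{-1/8}$,

$$
D(t)\le\int_0^t\big(CD(\tau)+\Xi(\tau)+1\big)\,\mathrm d\tau.
$$

Grönwall's lemma gives, for all $k$ at once,

$$
|y_k(s)-\bar y_k(s)|\le(k^{-1/8}+\eta)\,e^{Cs}\int_0^s(1+\Xi(\tau))\,\mathrm d\tau.
$$

Take $m$ large and $\eta_0$ small. By Markov's inequality, with probability at least $1-\delta$ the right side is at most $\delta/2$ for all $k>m$. ∎

*Proof of Theorem 1.3, part 2.* We use the same letter for $z$ and for the corresponding point of the sphere. On the event in (4.1), Proposition 2.4 and Lemma A.1(b) give, for $t\ge s+1$,

$$
|y_k(t)-z|^2\le C\Big(\pi_t(k,1)+\frac m{\sqrt{t-s}}+\delta^2\Big).
$$

On the same event, Lemma 3.2 puts all tokens within $\delta+o(1)$ of $[z,y_1]$. Take $\delta=2^{-i}$ for $i\ge1$, and apply the Borel–Cantelli lemma and (2.1). ∎

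## 5 Beyond the first plateau

It remains to locate each token on the arc.

**Proposition 5.1 (Gaussian profile).** *For every $\varepsilon>0$ and $\Lambda$ there exist $T_1,\eta_1>0$ such that the following holds. Consider a cap system with i.i.d. initial points and kernels (2.2), where $A=\beta I_d$ and $2\beta\rho^2+\rho\le\Lambda$. Suppose that $T\ge T_1$ and $\eta T\le\eta_1$. Then, with probability at least $1-\varepsilon$, the corresponding points of the sphere satisfy*

$$
\operatorname{dist}\Big(x_k(t),\gamma_{z,x_1(0)}\big(\Theta_t(k)\big)\Big)\le\varepsilon\rho\qquad\text{for all }k\text{ and all }t\in[T_1,T].
$$

*Proof.* Fix a small $\delta>0$, and take $s,m,\eta_0$ from Lemma 4.1. Set $\eta_1=\min(\delta,\eta_0)$, require $T_1\ge s+1$, and work on the event in (4.1).

By Lemmas 3.2 and 3.3, there is $s'\ge\max(s,1/\delta)$, depending only on $\delta$ and $\Lambda$, with two properties. For $\tau\in[s',T]$, every $y_k(\tau)$ is within $4\delta$ of $[z,y_1(0)]$, and

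$$
\frac1k\sum_{j\le k}|y_j-y_k|^3\le3\delta\sigma_k^2+8\tau^{-2}. \tag{5.1}
$$

**Step 1. The equation for the angle.** Take a two-dimensional subspace containing the arc $\gamma_{z,x_1(0)}$. Identify it with $\mathbb C$ so that the arc is $\{e^{\mathrm i\theta}:0\le\theta\le\ell\}$. Here $\ell<\pi$ and $\ell\le2\rho$.

Write the orthogonal projection of $x_k$ onto this plane as $R_ke^{\mathrm i\theta_k}$. For $\tau\ge s'$, every token is within $4\rho\delta$ of the arc. For small $\delta$, we therefore have $R_k\ge\frac12$, and we can choose $\theta_k$ differentiably in $[-C\rho\delta,\ell+C\rho\delta]$.

Multiples of $x_k$ in the velocity do not affect $\theta_k$, so

$$
\dot\theta_k=\sum_{j\le k}a_{kj}\frac{R_j}{R_k}\sin(\theta_j-\theta_k)+O(\rho\eta),\qquad a_{kj}=\frac{G(y_k,y_j)}{\sum_{i\le k}G(y_k,y_i)}.
$$

Put $\vartheta_k=\theta_k/\rho$ and $D_j=|y_j-y_k|$. We have

$$
|\vartheta_j-\vartheta_k|\le CD_j,\qquad \Big|\frac{R_j}{R_k}-1\Big|\le C\delta D_j,\qquad |ka_{kj}-1|\le C(D_j^2+\sigma_k^2).
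$$

The first bound follows from (2.1). For the second, write $R_k^2=1-|x_k^\perp|^2$, where the component $x_k^\perp$ normal to the plane has norm at most $4\rho\delta$. The third uses $A=\beta I_d$, which gives $|\log G(y_k,y_j)|\le\frac12\beta\rho^2D_j^2$.

Expand the sine, and note that $\sigma_k^2\cdot\frac1k\sum_jD_j\le\frac1k\sum_jD_j^3$. With (5.1), we obtain

$$
\big|\dot\vartheta_k-(\mathsf M\vartheta-\vartheta)_k\big|\le C\Big(\delta\sigma_k^2+\frac1k\sum_{j\le k}D_j^3+\eta\Big)\le C\big(\delta\sigma_k^2+\tau^{-2}+\eta\big).
$$

**Step 2. The accumulated error.** The integral on the left of (2.4) is at most $C$. Duhamel's formula therefore gives, for $s'\le t\le T$,

$$
\Big|\vartheta_k(t)-\sum_j\pi_{t-s'}(k,j)\,\vartheta_j(s')\Big|\le C\Big(\delta+\frac1{s'}+\eta t\Big)\le C\delta. \tag{5.2}
$$

**Step 3. The linear evolution.** By Lemma A.1(d), there is $m'=m'(\delta,\Lambda)$ such that $\sum_{i\le m}\pi_{s'-s}(j,i)\le\delta$ for all $j>m'$. Apply (2.4) between times $s$ and $s'$ with $c=z$. It gives $|\vartheta_j(s')|\le C\sqrt\delta$ for all $j>m'$.

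Also $\vartheta_1(s')=\ell/\rho+O(\delta)$, and all $\vartheta_j$ are bounded by $C$. By (5.2) and Lemma A.1(b), for $t\ge s'+1$,

$$
\Big|\vartheta_k(t)-\frac\ell\rho\,\pi_t(k,1)\Big|\le C\Big(\sqrt\delta+\frac{m'+s'}{\sqrt{t-s'}}\Big).
$$

By Lemma A.1(d), we can choose $T_1$ so that $|\theta_k(t)-\ell\,\Theta_t(k)|\le C\rho\sqrt\delta$ for all $t\in[T_1,T]$. Since $x_k(t)$ is within $4\rho\delta$ of the arc, the proposition follows for small enough $\delta$. ∎

*Proof of Theorem 1.3, part 3.* Apply Proposition 5.1 with $\eta=0$, $T=\infty$ and $\varepsilon=2^{-i}$, and use the Borel–Cantelli lemma. ∎

*Proof of Theorem 1.2.* Let $k_{q,i}$ be the position of the token of rank $i$ in cap $q$. It is a sum of $i$ independent geometric variables of mean $1/p_q$, so $(k_{q,i}/i)_i$ is a reverse martingale. There are at most $1/p$ caps, and the maximal inequality gives

$$
\mathbb P\Big(\sup_{q,i}\frac{k_{q,i}}i>\kappa\Big)\le\frac1{p^2\kappa}.
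$$

Take $\kappa=2/(\varepsilon p^2)$, and condition on a sequence of cap labels for which the supremum is at most $\kappa$. Lemma 2.3 gives part 1.

Given the labels, the tokens of cap $q$ are i.i.d. with law $\mu_q$. Let $z_q$ be the point given by Lemma 4.1 for this law. The leak satisfies $\eta T_2=\kappa e^{-\Delta^2/30}$, which tends to zero as $\Delta\to\infty$. For large $\Delta_0$, we can thus apply Proposition 5.1 in every cap, with $\varepsilon p/8$ in place of $\varepsilon$.

Since $\rho\le4\beta^{-1/2}$, a union bound gives part 2 with error $\frac\varepsilon2\beta^{-1/2}$, but with the rank $i$ in place of $k$. Finally, $i\le k\le\kappa i$ implies $|\Theta_t(i)-\Theta_t(k)|\le(\log\kappa)/\sqrt t$. Increase $T_1$, and then $\Delta_0$, to absorb this difference. ∎

## 6 On the initial configuration

We now take the $x_k(0)$ independent and uniform on the whole sphere.

**Proposition 6.1.** *There is $C=C(\beta)$ such that the following hold.*

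1. *If $A=\beta I_d$, then for all $d\ge2$, $k$ and $t$,*
$$\mathbb E\sup_{\tau\le t}|x_k(\tau)-x_k(0)|\le e^{Ct}k^{-1/2}.$$
2. *Let $d\ge2n$, with $A(t)$ arbitrary. With probability tending to $1$ as $n\to\infty$, we have $\max_{k\le n}\operatorname{dist}(x_k(t),x_1)\le1/n$ for all $t\ge C\log n$.*

By part 1, up to time $(\log n)/(4C)$ the expected average displacement of the first $n$ tokens is at most $2n^{-1/4}$. In fixed dimension, their empirical measure thus remains asymptotically uniform, and no cap gains a positive fraction of the tokens. This rules out capture in bounded time by any center. For $A=\beta I_d$ and $d\ge2n$, the two parts show that the collapse time has order $\log n$.

*Proof.* **Part 1.** The attention field satisfies the analogue of (4.2) on the sphere, with a constant depending only on $\beta$. The field of the uniform measure vanishes by symmetry. As in Lemma 4.1, it follows that $\mathbb E|\dot x_k(0)|\le Ck^{-1/2}$. If $D_k(t)$ denotes the expectation in the statement, then

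$$
D_k(t)\le Ctk^{-1/2}+C\int_0^t\big(D_k+(\mathsf MD)_k\big)\,\mathrm d\tau.
$$

Use $\frac1k\sum_{j\le k}j^{-1/2}\le2k^{-1/2}$, and apply Grönwall's lemma to $\max_{k\le n}\sqrt k\,D_k$.

**Part 2.** We first prove a form of Proposition 2.4 that tolerates tokens near the boundary of a hemisphere. Let $w\in\mathbb R^d$ be such that $u_k:=\langle x_k,w\rangle>0$ at time $0$ for all $k\le n$. Then

$$
\dot u_k=\sum_{j\le k}a_{kj}(u_j-u_k)+\tilde v_ku_k,\qquad \tilde v_k=\frac12\sum_{j\le k}a_{kj}|x_j-x_k|^2,
$$

so the $u_k$ stay positive. The argument for (2.3) gives $\lambda=\lambda(\beta)\ge1$ such that $\frac1k\sum_j\varphi(ka_{kj})\le\lambda\tilde v_k$.

Put $g_k=-\lambda\log u_k$. From $u_j/u_k-1\ge\log(u_j/u_k)$ and (2.5),

$$
\dot g_k\le\sum_{j\le k}a_{kj}(g_j-g_k)-\lambda\tilde v_k\le\frac1k\sum_{j\le k}\big(e^{g_j-g_k}-1\big).
$$

Hence

$$
u_k(t)^{-\lambda}\le\sum_j\pi_t(k,j)\,u_j(0)^{-\lambda}. \tag{6.1}
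$$

Represent the initial tokens as the normalized rows of an $n\times d$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt d-\sqrt n-a$ with probability at least $1-e^{-a^2/2}$ [DS01]. Take $a=\sqrt d/10$. With probability tending to $1$, all rows also have norm at most $2\sqrt d$. On these events, the Gram matrix of the tokens is at least $\frac1{120}I_n$.

There is then a vector $w$ with $|w|^2\le240$, $u_1(0)=1$ and $u_j(0)=n^{-1/2}$ for $2\le j\le n$. At time $t_0=(\lambda+2)\log n$, (6.1) and Lemma A.1(a) give

$$
u_k(t_0)^{-\lambda}\le1+n^{\lambda/2+1}e^{-t_0/2}=2.
$$

All $n$ tokens now lie in a cap of radius $\arccos\big(1/(2\sqrt{240})\big)$. Part 1 of Theorem 1.3, applied to this prefix from time $t_0$, gives $\operatorname{dist}(x_k(t),x_1)^2\le Cne^{-(t-t_0)/2}$. ∎

In fixed dimension, a long uniform context lies in no hemisphere, and tokens may linger near $-x_1$. Our estimates do not control that delay.

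**Problem 1.** *Fix $d$ and $\beta$, let $A=\beta I_d$, and draw the tokens uniformly on $\mathbb S^{d-1}$. Does token $n$ still reach $x_1$ at time $(1+o(1))\log n$?*

## A Toolkit

Let $(I_t)$ be the Cesàro walk started at $k$. At each ring of a Poisson clock $(N_t)$ of rate $1$, it moves from $i$ to a uniform element of $\{1,\dots,i\}$.

**Lemma A.1.** *The following hold, with $t\ge1$ in (b) and (c).*

- **(a)** $1-\pi_t(k,1)\le ke^{-t/2}$.
- **(b)** $0\le\partial_t\pi_t(k,1)\le t^{-1/2}$, *and* $\mathbb P(1<I_t\le m)\le m/\sqrt t$.
- **(c)** $\|\pi_t(k,\cdot)-\pi_t(j,\cdot)\|_{\rm TV}\le(3+|\log(k/j)|)/\sqrt t$.
- **(d)** $\sup_k|\pi_t(k,1)-\Theta_t(k)|\to0$ *as* $t\to\infty$. *For fixed $t$ and $m$,* $\mathbb P(I_t\le m)\to0$ *as* $k\to\infty$.

*Proof.* (a) Each ring halves the expectation of $I-1$. So $\mathbb E(I_t-1)=(k-1)e^{-t/2}$, and Markov's inequality applies.

(b) The forward equation gives $\partial_t\pi_t(k,1)=\mathbb E[\mathbf 1_{I_t>1}/I_t]$. We can also write $\pi_t(k,1)=\mathbb Eg(N_t)$ with $0\le g\le1$, so

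$$
\partial_t\pi_t(k,1)=\mathbb E\big[g(N_t)(N_t/t-1)\big]\le t^{-1/2}.
$$

Both claims follow.

(c) Suppose $j\le k$, and let $\zeta$ be the time of the first ring after which the walk lies in $\{1,\dots,j\}$. The position $I_\zeta$ has the uniform law $U$ on this set and is independent of $\zeta$. Conditioning on the first ring and inducting on $k$ gives

$$
\mathbb E\zeta=1+\sum_{i=j}^{k-1}\frac1i\le2+\log\frac kj.
$$

For $h\le t$, the relative entropy of $\mathrm{Poisson}(t-h)$ with respect to $\mathrm{Poisson}(t)$ is $t\varphi(1-h/t)\le h^2/t$. Pinsker's inequality gives $\|U\pi_{t-h}-U\pi_t\|_{\rm TV}\le h/\sqrt t$. For $h>t$ we have $h/\sqrt t\ge1$. Conditioning on $\zeta$ therefore yields

$$
\|\pi_t(k,\cdot)-U\pi_t\|_{\rm TV}\le\mathbb E\zeta/\sqrt t.
$$

For the walk started at $j$, the same bound holds with $\mathbb E\zeta=1$. Add the two bounds.

(d) Realize the jumps as $i\mapsto\lceil iU_l\rceil$, with $U_l$ independent and uniform on $(0,1)$. Set $S_t=-\sum_{l\le N_t}\log U_l$. Then $I_t\ge ke^{-S_t}$, which proves the second claim.

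At the $l$-th ring, the difference $Z=I-ke^{-S}$ becomes at most $U_lZ+1$. Hence $\mathbb EZ_t\le2$. With (b), for every integer $m\ge1$,

$$
\pi_t(k,1)\le\mathbb P(S_t\ge\log k)\le\pi_t(k,1)+\frac m{\sqrt t}+\frac2m.
$$

The compound Poisson variable $S_t$ has mean $t$ and variance $2t$. Take $m=\lceil t^{1/4}\rceil$ and apply the central limit theorem. The convergence is uniform in $k$ because $\Phi$ is continuous. ∎
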